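# Finite Partial Monitoring with Budget Constraint and Variable Costs: A Classification of the Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted bandits with variable costs whose arms are correlated and whose rewards may be hidden. An i.i.d. state from a finite set determines the reward, cost and signal of each arm through known tables. The learner sees what it pays, and a pull that costs nothing earns nothing. We prove that the minimax regret of every such game with budget $B$ is $B^\alpha$, up to an $O(\ln^2B)$ factor and an additive constant, for a rational $\alpha$. If the expected costs have a fixed positive floor, then $\alpha$ is $0$, $1/2$, $2/3$ or $1$, and we give a criterion for each case. If they are positive but may be arbitrarily small, the possible exponents are exactly $0$ and the rational numbers in $[1/2,1]$. Each of these exponents above $1/2$ occurs in a game with costs in $\{0,1/2,1\}$ whose regret is $O(\sqrt B\ln^2B)$ under every positive floor.

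## Introduction

In a budgeted bandit, pulling an arm costs money, and play continues until the money is gone. Tran-Thanh et al. (2012) studied fixed costs. Ding et al. (2013) introduced variable costs, motivated by real-time bidding and cloud computing. Later work treated several resources (Badanidiyuru, Kleinberg, and Slivkins 2018) and heavy tails (Cayci, Eryilmaz, and Srikant 2020). In all these models a pull reveals its own reward.

Ding et al. point to two further issues. One is the role of a floor $\lambda$ on the expected costs, which their first algorithm needs and their second estimates. The other, left as future work, is correlation between arms. Both arise in advertising. One market state drives the results of all bids, and a bid that rarely wins has almost no expected cost. Moreover, an advertiser sees its payments but may have to infer the value of a purchase from what other actions reveal. We ask which regret rates are possible in such problems, and how they depend on the floor. We call the setting *Partial Monitoring with Budget constraint and Variable costs (PM-BV)*.

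Two lines of work without budgets are closest. The first shows that every finite partial monitoring game has regret exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al. 2014; Lattimore and Szepesvári 2019; Kirschner, Lattimore, and Krause 2023). It requires the value of an arm to be linear in the unknown parameter, whereas ours is a ratio. The second characterizes regret by a trade-off between loss and information (Russo and Van Roy 2018; Foster et al. 2021; Lattimore 2022). Lattimore obtains other exponents by allowing infinitely many outcomes or by using Rustichini's notion of regret. We know of no earlier classification with variable costs.

We prove three results for finite i.i.d. games in which costs are observed and free pulls earn nothing.

- One quantity, which compares loss and information per unit of money, determines the minimax regret up to logarithmic factors (Theorem 1). An algorithm that is not told $\lambda$ attains the bound for the floor $\lambda/2$.
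- With a positive floor, the four classical exponents are the only ones (Theorem 2). This holds although the boundaries between optimal arms are now curved.
- Without a floor, every rational exponent in $[1/2,1]$ occurs, and the only other exponent is $0$ (Theorem 3).

The first result adapts information-ratio ideas to a game with no bound on the number of pulls. The two classifications are our main contribution.

## Problem Setup

A game has $K\ge2$ arms and $N\ge2$ states. In state $z$, arm $i$ has a reward $r_i(z)\in[0,1]$, a cost $c_i(z)\in\{0,\frac1m,\dots,1\}$ and a signal $s_i(z)$. These tables are known. At each step the learner pulls an arm, a fresh state is drawn from an unknown distribution $p$, and the learner sees only the signal of the pulled arm. We assume throughout:

- **(A1)** The cost $c_i(z)$ is a function of the signal $s_i(z)$.
- **(A2)** If $c_i(z)=0$ then $r_i(z)=0$. Every arm has positive cost in some state.

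Play ends at the first pull that takes the total cost above $B\ge2$. The reward of that pull is not counted. The regret of an algorithm at $p$ is $R^*$ minus its expected total reward, where $R^*$ is the optimal expected reward of a policy that knows $p$.

View $r_i$ and $c_i$ as vectors in $\mathbb R^N$, and put
$$\mu_i^r(p)=r_i\cdot p,\qquad \mu_i^c(p)=c_i\cdot p,\qquad \rho_i=\mu_i^r/\mu_i^c .$$
By (A2), $0\le\rho_i\le m$. Let $\rho^*=\max_i\rho_i$ and $\Delta_i=\rho^*-\rho_i$. The set of *optimal* arms at $p$ is $I(p)=\{i:\Delta_i(p)=0\}$.

For a floor $\lambda\ge0$, the set of instances is
$$\mathcal P_\lambda=\Big\{p:\ p(z)>0\ \forall z,\quad \sum_zp(z)=1,\quad \mu_i^c(p)>\lambda\ \forall i\Big\}.$$
We consider only floors for which this set is nonempty. Let $\mathrm{Reg}_\lambda(B)$ be the minimax regret over $\mathcal P_\lambda$. The game *has exponent $\alpha$ at floor $\lambda$* if there is a constant $A$ such that
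$$A^{-1}B^\alpha\le1+\mathrm{Reg}_\lambda(B)\le AB^\alpha\ln^2B\qquad\text{for all }B\ge2 .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the game and the floor.

## Algorithm

Let $\nu_i^p$ be the law of the signal of arm $i$. Call a signal *paying* if its cost is positive, and *free* otherwise. The probability $\pi_i(p)$ of a paying signal satisfies $\mu_i^c\le\pi_i\le m\mu_i^c$. Define
$$H(\nu,\nu')=\sum_\sigma\big(\sqrt{\nu(\sigma)}-\sqrt{\nu'(\sigma)}\big)^2,\qquad D_i(p,q)=\frac{H(\nu_i^p,\nu_i^q)}{\pi_i(p)+\pi_i(q)} .$$
Thus $D_i$ measures the information obtained per payment.

For a nonempty set $C$ of instances, put $G_i(C)=\sup_{p\in C}\Delta_i(p)$ and $D_i(C)=\sup_{p,q\in C}D_i(p,q)$. Define
$$\mathrm{val}(C)=\min_i\frac{G_i(C)}{D_i(C)+1/B},\qquad \Gamma_\lambda(B)=\sup_{\emptyset\ne C\subseteq\mathcal P_\lambda}\mathrm{val}(C).\tag{1}$$
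Sets of at most $K$ points give the same supremum. Indeed, keep for each arm a point of $C$ that nearly attains $G_i(C)$. Discarding the other points cannot increase any $D_i(C)$.

To *buy* an arm is to pull it repeatedly until a paying signal appears. Let $n_i$ count the purchases of arm $i$, and let $\hat\nu_i$ be the empirical law of all its signals, including the free ones.

> **Algorithm 1** IDS-BV, with input $\lambda\ge0$
>
> **Initialization:** Set $\beta=16N\ln(mB+1)$. Buy each arm $n_0=\lceil36m^2\beta\rceil$ times, or until play ends.
>
> **While** play continues:
>
> 1. Let $C=\{q\in\mathcal P_\lambda:\ H(\hat\nu_i,\nu_i^q)\le\beta\pi_i(q)/n_i\text{ for all }i\}$.
> 2. Buy an arm that minimizes $G_i(C)/(D_i(C)+1/B)$. If $C$ is empty, buy arm 1.

The index is a form of deterministic information-directed sampling (Kirschner and Krause 2018). Counting purchases instead of pulls makes the analysis independent of how cheap the arms are.

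## Regret Analysis

There are two difficulties. A cheap arm can supply arbitrarily many observations for one payment, so we need estimates that are uniform in its cost. Also, two arms tie on a quadric, so the polyhedral arguments of partial monitoring do not apply. We first reduce regret to $\Gamma_\lambda$, and then study $\Gamma_\lambda$ with and without a floor.

We use the following facts on semialgebraic sets (Bochnak, Coste, and Roy 1998; van den Dries and Miller 1996).

- **(F1)** Sets and functions defined by first-order formulas over the ordered real field are semialgebraic.
- **(F2)** A semialgebraic subset of an affine space has full dimension if and only if it has an interior point. Semialgebraic maps do not increase dimension.
- **(F3)** A positive semialgebraic function on $[2,\infty)$ is asymptotic to $cB^\alpha$ for some $c>0$ and rational $\alpha$.

We may also assume that each arm reads its own i.i.d. sequence of states, independent of the other sequences. This does not change the law of the interaction.

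### Reward of the Optimal Policy

The first lemma is a two-sided version of Lemma 1 of Ding et al. (2013).

**Lemma 1.** *Let $S_i$ be the total cost spent on arm $i$, including the final pull. The regret of any algorithm at $p$ is within $m+1$ of $L(p)=\sum_i\Delta_i(p)E_p[S_i]$.*

*Proof.* Each pull costs at least $1/m$ with probability at least $\min_i\pi_i(p)>0$. Hence the number of pulls has finite mean. On a pull of arm $i$, the variable $r_i(z)-\rho_ic_i(z)$ is bounded and has conditional mean zero. By optional stopping, the expected reward including the final pull is $\rho^*E[\sum_iS_i]-L$.

Since $B<\sum_iS_i\le B+1$, the counted expected reward plus $L$ lies in $[\rho^*B-1,\rho^*B+m]$. This holds for every policy. Also $L\ge0$, with equality for a policy that always pulls an optimal arm. So $R^*$ lies in the same interval. □

### Information per Payment

Write $w_i(p,q)=\|\nu_i^p-\nu_i^q\|_1$ and $w_i(C)=\sup_{p,q\in C}w_i(p,q)$.

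**Lemma 2.** *Let $p,q\in\mathcal P_0$ and $D=D_i(p,q)$.*

*(a) $w_i(p,q)^2\le4(\pi_i(p)+\pi_i(q))D\le8D$.*

*(b) If $D\le1/(18m^2)$, then $\pi_i(q)/\pi_i(p)$ and $\mu_i^c(q)/\mu_i^c(p)$ lie in $[1/2,2]$.*

*(c) If $r_i$ is a function of $s_i$, then $|\rho_i(p)-\rho_i(q)|\le3m^2\sqrt D$.*

*Proof.* Write $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ and apply Cauchy–Schwarz. Summing over all signals gives (a). Summing over the paying signals gives
$$\sum_{\sigma\text{ paying}}|\nu_i^p(\sigma)-\nu_i^q(\sigma)|\le\sqrt{2D}\,(\pi_i(p)+\pi_i(q)).\tag{2}$$
Under the hypothesis of (b), this shows that the two values of $\pi_i$ differ by at most a third of their sum. The same holds for $\mu_i^c$, since $\pi_i\le m\mu_i^c$. This proves (b).

For (c), assume $\pi_i(p)\ge\pi_i(q)$. We have
$$\rho_i(p)-\rho_i(q)=\frac{(r_i-\rho_i(q)c_i)\cdot(p-q)}{\mu_i^c(p)}.\tag{3}$$
The vector $r_i-\rho_i(q)c_i$ is a function of the signal, vanishes on free signals, and is bounded by $m$ in absolute value. Now use (2) and $\mu_i^c(p)\ge\pi_i(p)/m$. □

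**Lemma 3.** *Let $n\ge x>0$ with $n$ an integer. After $n$ purchases of arm $i$,*
$$\Pr\nolimits_p\big[H(\hat\nu_i,\nu_i^p)>8Nx\,\pi_i(p)/n\big]\le(2N+1)e^{-x}.$$

*Proof.* Put $M=n/(8\pi_i(p))$. The probability that the purchases take fewer than $M$ pulls is at most $(eM\pi_i(p)/n)^n=(e/8)^n\le e^{-x}$.

Consider the running mean of Bernoulli variables with mean $b$. By the maximal Chernoff inequality, the probability that it is at least $u>b$ at some time $\ge M$ is at most $e^{-M\,\mathrm{kl}(u,b)}$. The same holds for the lower tail. Moreover, $\mathrm{kl}(u,b)\ge(\sqrt u-\sqrt b)^2$.

So, except with probability $2e^{-x}$, a given signal contributes at most $x/M$ to $H$ at all times $\ge M$. There are at most $N$ signals. □

### Regret Bounds for IDS-BV

**Theorem 1.** *There is a constant $A$, depending only on $K$, $N$ and $m$, such that the following hold for every game, every floor $\lambda\ge0$ and every $B\ge2$.*

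*(a) $\mathrm{Reg}_\lambda(B)\ge A^{-1}\Gamma_\lambda(B)-A$.*

*(b) IDS-BV with input $\lambda$ has regret at most $A(\Gamma_\lambda(B)\ln^2B+\ln B)$ on $\mathcal P_\lambda$.*

*(c) IDS-BV with input $0$ has regret at most $A(\Gamma_{\lambda/2}(B)\ln^2B+\ln B)$ on $\mathcal P_\lambda$.*

*Consequently, every game has a rational exponent $\alpha\in[0,1]$ at every floor, determined by $1+\Gamma_\lambda(B)\asymp B^\alpha$.*

*Proof.* (a) Fix a finite $C\subseteq\mathcal P_\lambda$, and write $G_i,D_i$ for $G_i(C),D_i(C)$. Set
$$\kappa=\frac1{8K^3},\qquad k_i=\Big\lfloor\frac{\kappa}{D_i+1/B}\Big\rfloor .$$
If some $k_i=0$, then $\mathrm{val}(C)\le m/\kappa$, which the constant absorbs. So assume all $k_i\ge1$.

Given an algorithm, let $i^\circ$ be the first arm $i$ to produce $k_i$ paying signals. This happens before play ends, because $\sum_ik_i\le B$. Cut the signal sequence of each arm $i$ after its $k_i$-th paying signal. Then $i^\circ$ is a function of the cut sequences and the algorithm's internal randomness.

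The cut sequence of arm $i$ consists of $k_i$ independent blocks, each a string of free signals followed by a paying signal. Fix $p,q\in C$. Let $F$ and $P$ be the sums of $\sqrt{\nu_i^p(\sigma)\nu_i^q(\sigma)}$ over the free and paying signals, respectively. The Hellinger affinity between the two laws of a block is
$$\sum_{l\ge0}F^lP=1-\frac{H(\nu_i^p,\nu_i^q)}{2(1-F)}\ge1-D_i ,$$
since $F\le1-(\pi_i(p)+\pi_i(q))/2$.

Affinities multiply over independent blocks. The two laws of all the cut sequences therefore have affinity at least $1-\sum_ik_iD_i\ge1-K\kappa$. Their total variation distance is at most $\sqrt{2K\kappa}=1/(2K)$.

Fix $p\in C$ and an arm $i$ with $\Pr_p[i^\circ=i]\ge1/K$. Choose $q\in C$ with $\Delta_i(q)=G_i$. Then $\Pr_q[i^\circ=i]\ge1/(2K)$, and on this event $S_i\ge k_i/m$. Hence
$$L(q)\ge\frac{G_ik_i}{2Km}\ge\frac{\kappa}{4Km}\mathrm{val}(C).$$
Lemma 1 gives (a).

(b) There are at most $mB+1$ purchases. Apply Lemma 3 with $x=2\ln(mB+1)$ to every arm and every count between $n_0$ and $mB+1$. Except with probability $K(2N+1)/(mB+1)$, the true instance $p$ belongs to every set $C$ formed by the algorithm. The exceptional event contributes $O(1)$ to $L(p)$.

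The triangle inequality for $\sqrt H$ gives $D_i(C)\le2\beta/n_i$. Hence, when $p\in C$, the purchased arm satisfies
$$\Delta_i(p)\le\mathrm{val}(C)\Big(\frac{2\beta}{n_i}+\frac1B\Big).\tag{4}$$
Each purchase costs at most 1, and $\mathrm{val}(C)\le\Gamma_\lambda(B)$. Summing (4) over the purchases gives $O(\Gamma_\lambda(B)\ln^2B)$. The initialization adds at most $Kmn_0=O(\ln B)$.

(c) After the initialization, $D_i(C)\le1/(18m^2)$ for all $i$. If $p\in C\cap\mathcal P_\lambda$, Lemma 2(b) gives $C\subseteq\mathcal P_{\lambda/2}$. Thus $\mathrm{val}(C)\le\Gamma_{\lambda/2}(B)$ in (4).

Finally, the supremum in (1) can be taken over $K$-tuples, so $\Gamma_\lambda$ is semialgebraic by (F1). Since $0\le\Gamma_\lambda(B)\le mB$, the last claim follows from (F3), (a) and (b). □

### Exponents with a Cost Floor

Let $V_i\subseteq\mathbb R^N$ be the space of functions of the signal $s_i$. It contains the constants and $c_i$. For a set $I$ of arms, put $V_I=\sum_{i\in I}V_i$. Moving $p$ in a direction orthogonal to $V_I$ changes no signal law of an arm in $I$.

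On $\mathcal P_\lambda$, we call the game:

- *trivial* if one arm is optimal at every instance;
- *identifiable* if, for every instance $p$, some arm is optimal at all instances $q$ that satisfy $\nu_k^q=\nu_k^p$ for every $k$;
- *locally observable* if, for every instance $p$ and all $i,j\in I(p)$,
$$\frac{r_i}{\mu_i^c(p)}-\frac{r_j}{\mu_j^c(p)}\in V_{I(p)}.\tag{5}$$

Condition (5) is the analogue of classical local observability, with the costs frozen at their means under $p$.

**Theorem 2.** *At a floor $\lambda>0$, the exponent is*
$$\alpha=\begin{cases}0&\text{if the game is trivial,}\\1/2&\text{if it is locally observable and not trivial,}\\2/3&\text{if it is identifiable and not locally observable,}\\1&\text{if it is not identifiable.}\end{cases}$$

All four cases occur with two states and unit costs. Identical arms give $0$. Next, let arm $i\in\{1,2\}$ earn 1 in state $i$ and 0 otherwise. The exponent is $1/2$ if both arms reveal the state, and $1$ if they reveal nothing. Adding to the latter game a revealing arm with zero reward gives $2/3$.

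Let $\mathbb A=\{p\in\mathbb R^N:\sum_zp(z)=1\}$, which has dimension $N-1$. We write
$$f_{ij}=\mu_i^r\mu_j^c-\mu_j^r\mu_i^c ,$$
a polynomial of degree at most two on $\mathbb A$. Then $\rho_i-\rho_j=f_{ij}/(\mu_i^c\mu_j^c)$. The lower bounds do not need a positive floor.

**Lemma 4.** *Let $\lambda\ge0$ and let $B$ be large. Then $\Gamma_\lambda(B)\gtrsim\sqrt B$ if the game is not trivial, $\Gamma_\lambda(B)\gtrsim B^{2/3}$ if it is not locally observable, and $\Gamma_\lambda(B)\gtrsim B$ if it is not identifiable.*

*Proof.* Suppose that two arms in $I(p)$ have ratios with different derivatives at $p$ along a direction $v$ parallel to $\mathbb A$. Take $C=\{p-\varepsilon v,p+\varepsilon v\}$ with $\varepsilon$ small. Then:

- every $k\in I(p)$ has $G_k(C)\gtrsim\varepsilon$, because some arm in $I(p)$ has a derivative different from that of $k$;
- every $k\notin I(p)$ has $G_k(C)\gtrsim1$;
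- every $k$ has $D_k(C)\lesssim\varepsilon^2$, because $p$ has full support.

If the game is not trivial, choose an instance $p_0$ at which no nonzero polynomial $f_{ij}$ vanishes. An arm $i\in I(p_0)$ is optimal near $p_0$. Follow a segment from $p_0$ to an instance at which $i$ is not optimal. Let $p$ be the end of the initial interval on which $i$ is optimal.

Some $f_{ij}$ changes sign at $p$ along this segment. Its degree is at most two, so the root is simple. Thus $i,j\in I(p)$ have different derivatives, and $\varepsilon=B^{-1/2}$ gives the first bound.

If (5) fails, choose $v\perp V_{I(p)}$ that is not orthogonal to the vector in (5). For $k\in I(p)$, the derivative of $\rho_k$ along $v$ is $r_k\cdot v/\mu_k^c(p)$, and $D_k(C)=0$. The derivatives for $i$ and $j$ differ. Taking $\varepsilon=B^{-1/3}$ gives the second bound.

If the game is not identifiable, there is a fixed set $C$ with $D_k(C)=0<G_k(C)$ for all $k$. This gives the third bound. □

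For the upper bound we must turn (5), which concerns derivatives at ties, into an estimate valid at every instance. Put $Z_I=\{p\in\mathcal P_\lambda:I(p)=I\}$. These sets are semialgebraic. Call a nonempty $Z_I$ *thick* if its dimension is at least $N-2$.

**Lemma 5.** *Let $\lambda>0$, let the game be locally observable, and let $Z_I$ be thick. For all $i,j\in I$, $p\in Z_I$ and $q\in\mathcal P_\lambda$,*
$$|\rho_i(q)-\rho_j(q)|\lesssim\max_{k\in I}w_k(p,q).$$

*Proof.* Write $f=f_{ij}$. It vanishes on $Z_I$, and $|\rho_i-\rho_j|\le|f|/\lambda^2$ on $\mathcal P_\lambda$. A vector $v\perp V_I$ changes neither $\mu_i^c$ nor $\mu_j^c$. So, for $x\in\mathbb A$,
$$f(x+v)=f(x)+\ell_v(x),\qquad \ell_v=(r_i\cdot v)\mu_j^c-(r_j\cdot v)\mu_i^c .$$
By (5), the affine function $\ell_v$ vanishes on $Z_I$. There are two cases.

*Every $\ell_v$ vanishes on all of $\mathbb A$.* Let $u$ be the orthogonal projection of $q-p$ onto $V_I$. Then $f(q)=f(p+u)$, so $|f(q)|\lesssim\|u\|$. The indicators of the signals of the arms in $I$ span $V_I$. Hence $\|u\|\lesssim\max_{k\in I}w_k(p,q)$.

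*Some $\ell_v$ is not identically zero on $\mathbb A$.* Fix such a $v$. The zero set $W$ of $\ell_v$ is a hyperplane of $\mathbb A$ containing $Z_I$. By (F2), $Z_I$ contains a nonempty relatively open subset of $W$. So the polynomial $f$ vanishes on all of $W$, and
$$|f(q)|\lesssim\mathrm{dist}(q,W)\lesssim|\ell_v(q)-\ell_v(p)|\lesssim w_i(p,q)+w_j(p,q).$$
The last step uses (A1). □

*Proof of Theorem 2.* A trivial game has $\Gamma_\lambda=0$. By Theorem 1 and Lemma 4, it remains to prove two upper bounds. Fix a finite $C\subseteq\mathcal P_\lambda$.

*A locally observable game has $\mathrm{val}(C)\lesssim\sqrt B$.* As in Bartók, Zolghadr, and Szepesvári (2012), we use the most uncertain arm among those that may be optimal.

Let $Q\subseteq\mathcal P_\lambda$ be the open $\varepsilon$-neighborhood in $\mathbb A$ of the convex hull of $C$, for small $\varepsilon$. Let $Y$ be the union of the sets $Z_I$ that are not thick. It is empty or has dimension at most $N-3$, so $Q\setminus Y$ is dense in $Q$.

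The set $Q\setminus Y$ is also connected. Given two of its points, the rays from either point through $Y$ cover a set of dimension at most $N-2$. A point of $Q$ outside this set is joined to both by segments that avoid $Y$.

Let $J$ be the set of arms that are optimal somewhere in $Q\setminus Y$. Join two of them if they are optimal at a common point of $Q\setminus Y$. This graph is connected, because the regions of optimality form a finite closed cover of a connected space.

Let $k\in J$ maximize $w_k(Q)$. By Lemma 5, the ratios of adjacent arms differ by $O(w_k(Q))$ throughout $Q$. The same then holds for any two arms of $J$. Therefore $\Delta_k\lesssim w_k(Q)$ on $Q\setminus Y$, and by continuity on $Q$.

Since $w_k(Q)\le w_k(C)+O(\varepsilon)$, letting $\varepsilon\to0$ gives an arm with $G_k(C)\lesssim w_k(C)\lesssim\sqrt{D_k(C)}$. The bound follows from $D_k(C)+1/B\ge2\sqrt{D_k(C)/B}$.

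*An identifiable game has $\mathrm{val}(C)\lesssim B^{2/3}$.* Fix $p\in C$ and put $\omega=\max_kw_k(C)$. Let $F$ be the polytope of points in the closure of $\mathcal P_\lambda$ whose signal laws all agree with those of $p$. The set $F\cap\mathcal P_\lambda$ is dense in $F$, as one sees by moving toward $p$. So identifiability and continuity give an arm $i$ that is optimal throughout $F$.

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix. Thus every $q\in C$ is within $O(\omega)$ of $F$. Since $\lambda>0$, the function $\Delta_i$ is Lipschitz on the closure of $\mathcal P_\lambda$. Hence $G_i(C)\lesssim\omega$.

An arm $k$ attaining $\omega$ has $D_k(C)\ge\omega^2/8$. Using these two arms, $\mathrm{val}(C)\lesssim\min\{B\omega,\omega^{-2}\}\le B^{2/3}$. □

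### Exponents without a Cost Floor

**Theorem 3.** *The exponents of PM-BV games at $\lambda=0$ are exactly*
$$\{0\}\cup\big(\mathbb Q\cap[1/2,1]\big).$$
*Every rational $\alpha\in(1/2,1]$ is attained by a game with costs in $\{0,1/2,1\}$ in which all arms but one reveal their rewards, and in which $\mathrm{Reg}_\lambda(B)=O(\sqrt B\ln^2B)$ for every fixed floor $\lambda>0$.*

The construction has a chain of ordinary arms and one further arm that bundles part of the chain. The bundle has a small bonus and a hidden penalty. It can beat its own parts only when they are nearly tied. This forces the state probabilities to decay geometrically, and so bounds the bundle's advantage by a chosen power of its cost.

**The game.** Fix integers $a,b\ge1$, and put $n=a+b$ and $J=\{a+1,\dots,n\}$. The states are $1,\dots,n$ and $u_1,u_2,h_1,h_2$. The last four form *block* $0$. For $k\ge1$, block $k$ is the single state $k$.

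- *Chain arm* $k\in\{1,\dots,n\}$ costs 1 in blocks $k-1$ and $k$, and 0 elsewhere. It earns 1 in block $k-1$ and $1/2$ in block $k$. Its signal reveals the state, except that it confuses $u_1$ with $h_1$, and $u_2$ with $h_2$.
- *Arm* $0$ reveals the state, except that it confuses $h_1$ with $h_2$. Its tables are
$$c_0=\tfrac12\Big(\sum_{k\in J}c_k+\mathbf 1_{h_1}+\mathbf 1_{h_2}\Big),\qquad r_0=\tfrac12\Big(\sum_{k\in J}r_k+\tfrac14\mathbf 1_n+\tfrac12\mathbf 1_{h_1}\Big).$$

Assumptions (A1) and (A2) hold with $m=2$. For $k\ge1$ we have $r_k\in V_k$ and $V_0+V_k=\mathbb R^N$. So (5) holds at every instance.

Let $x_k$ be the probability of block $k$, and put
$$y_k=x_{k-1}+x_k\quad(k\ge1),\qquad y_0=\sum_{k\in J}y_k+p(h_1)+p(h_2).$$
Then $\pi_i\le y_i\le2\pi_i$ for every arm. We work with the deficits $t_i=2(1-\rho_i)\in[0,2]$, which are
$$t_k=\frac{x_k}{y_k}\quad(k\ge1),\qquad t_0=\frac{\sum_{k\in J}x_k-x_n/2+p(h_1)+2p(h_2)}{y_0}.$$
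Let $t=\min_{k\ge1}t_k\in(0,1)$, and let $\delta=t-t_0$ be the advantage of arm 0. Rearranging the formula for $t_0$ gives
$$y_0\delta+\sum_{k\in J}(x_k-ty_k)+(1-t)p(h_1)+(2-t)p(h_2)=\frac{x_n}2.\tag{6}$$
Every term on the left, except possibly the first, is nonnegative.

**Lemma 6.** *At any instance with $\delta>0$, we have $y_0\delta\le x_n/2$ and $x_n\lesssim y_0^{\,n/a}$.*

*Proof.* The first claim follows from (6).

For $k\ge1$ we have $x_k\ge ty_k\ge tx_{k-1}$. Hence $y_0\ge x_a\ge t^ax_l$ for $l\le a$. Also $y_0\ge x_l$ for $l>a$. Since $\sum_lx_l=1$, it follows that $y_0\ge t^a/(n+1)$.

It now suffices to show $x_n\le(4t)^by_0$. This is clear if $t\ge1/4$, so suppose $t<1/4$. If $k\in J$ and $x_k\ge x_n$, then (6) gives
$$x_k\le t(x_{k-1}+x_k)+x_k/2 .$$
Thus $x_k\le4tx_{k-1}$, and in particular $x_{k-1}\ge x_n$. Downward induction from $k=n$ gives $x_n\le(4t)^bx_a\le(4t)^by_0$. □

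**Lemma 7.** *For this game, $\Gamma_0(B)\asymp B^\alpha$ for large $B$, where*
$$\alpha=\frac{a+b}{a+2b}\quad\text{if }b\le a,\qquad\qquad\alpha=\frac{3a+b}{4a+2b}\quad\text{if }b\ge a .$$

*Proof.* We measure gaps by the deficits $t_i$. This doubles $G_i$ and $\mathrm{val}$, and does not affect their orders. Both bounds will be expressed through
$$\Phi(\tau,d)=\min\{X,Y,Z\},\qquad X=\frac{Bd}{\tau^a},\quad Y=\frac1{\tau^ad},\quad Z=\frac{\tau^n}{d^2}.$$

*Upper bound.* Let $C\subseteq\mathcal P_0$ be finite, and put $g=\mathrm{val}(C)$. Write $G_i,D_i$ for $G_i(C),D_i(C)$. We may assume $g\ge48\sqrt B$, since $\alpha>1/2$. Then every arm has $G_i>0$ and
$$2\ge G_i\ge g(D_i+1/B)\ge96\sqrt{D_i}.$$
By Lemma 2(a) and (b),
$$D_i\gtrsim w_i(p,q)^2/y_i(p)\qquad\text{for all }p,q\in C\text{ and all }i.\tag{7}$$
By Lemma 2(c), the deficit $t_k$ of each chain arm varies over $C$ by at most $24\sqrt{D_k}\le G_k/4$.

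Let $\theta=\min_Ct$, and let $k^*$ be a chain arm that attains this value somewhere in $C$. Throughout $C$,
$$\theta\le t\le t_{k^*}\le\theta+G_{k^*}/4 .$$
Let $p\in C$ maximize $\delta$, and put $\delta^*=\delta(p)$. The gap of arm $k^*$ at an instance is $t_{k^*}-t+\max(\delta,0)$. Hence $G_{k^*}\le G_{k^*}/4+\max(\delta^*,0)$. It follows that
$$\delta^*>0,\qquad G_{k^*}\le\tfrac43\delta^*,\qquad\theta\le t\le\theta+\tfrac13\delta^*\ \text{ on }C.\tag{8}$$

Define $\tau$ and $d$ by $\tau^a=y_0(p)$ and $d=\tau^a\delta^*$. Lemma 6 gives $d\le x_n(p)\lesssim\tau^n$. We claim that $g\lesssim\Phi(\tau,d)$. First, $g\le BG_{k^*}\lesssim X$.

Choose $q\in C$ with $t_0(q)-t(q)=G_0$. By (8),
$$t_0(q)-t_0(p)\ge G_0+\tfrac23\delta^* .$$
Identity (3) bounds the left side by $O(\|p-q\|_1/\tau^a)$. Since $V_0+V_1=\mathbb R^N$, we have $\|p-q\|_1\lesssim w_0(p,q)+w_1(p,q)$. Therefore
$$w_0(p,q)+w_1(p,q)\gtrsim\tau^a(G_0+\delta^*).$$

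Suppose first that $w_0(p,q)\ge w_1(p,q)$. Then (7) gives $D_0\gtrsim\tau^a(G_0+\delta^*)^2$, so $g\le G_0/D_0\lesssim1/d$. Since $\tau^a\le2$ and $d\lesssim\tau^n$, this is $O(\min\{Y,Z\})$.

Otherwise $w_1(p,q)\gtrsim d$. All chain arms have the same signal, so (7) gives $D_k\gtrsim d^2/y_k(p)$ for every $k\ge1$. Arm $k^*$ then gives $g\lesssim\delta^*/d^2=Y$. For arm $n$,
$$G_n\le\max_Ct_n\le t_n(p)+G_n/4 .$$
So $G_n\lesssim x_n(p)/y_n(p)$, and $g\le G_n/D_n\lesssim Z$. This proves the claim.

Put $U=\tau^n/d\gtrsim1$. Direct multiplication gives
$$X^{n}Z^{b}U^{a-b}=B^{n},\qquad X^{3a+b}\,Y^{b-a}Z^{2a}=B^{3a+b}.$$
If $b\le a$, the first identity yields $g^{n+b}\lesssim B^n$. If $b\ge a$, the second yields $g^{4a+2b}\lesssim B^{3a+b}$. These are the required bounds.

*Lower bound.* Let $0<\tau\le1/4$. We first define unnormalized masses. Start from $x_n=1$ and determine $x_{n-1},\dots,x_0$ by
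$$x_k-\tau(x_{k-1}+x_k)=\begin{cases}1/(4b)&k\ge2,\\0&k=1.\end{cases}$$
By induction, $x_k\ge1$ and $x_k/(2\tau)\le x_{k-1}\le x_k/\tau$. Give each of $h_1,h_2$ mass $1/(4(3-2\tau))$, and split the rest of $x_0$ equally between $u_1$ and $u_2$. Then $t=t_1=\tau$. Equation (6), which is homogeneous in the masses, gives $\delta=0$.

After normalization,
$$p(u_1)=p(u_2)\asymp1,\qquad p(h_1)=p(h_2)\asymp\tau^n,\qquad y_0\asymp\tau^a,\qquad y_1\asymp1,$$
and $y_k(t_k-t)\asymp\tau^n$ for $k\ge2$.

Let $0<d\le\eta\tau^n$, where $\eta>0$ is a sufficiently small constant. Let $C$ consist of the two instances obtained by moving mass $d$ between $h_1$ and $h_2$, in either direction. These moves preserve all $x_k$, all $y_i$ and the signal law of arm 0. They give $\delta=\pm d/y_0$. Consequently,
$$G_i\gtrsim d/\tau^a\ \text{ for every }i,\qquad G_k\gtrsim\tau^n/y_k\ \text{ for }k\ge2,\qquad D_0=0 .$$

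For a chain arm, only the signals $\{u_1,h_1\}$ and $\{u_2,h_2\}$ change probability. Both have probability of order 1, so $D_k\lesssim d^2/y_k$. Thus $BG_i\gtrsim X$ for all $i$, $G_1/D_1\gtrsim Y$, and $G_k/D_k\gtrsim Z$ for $k\ge2$. This shows $\mathrm{val}(C)\gtrsim\Phi(\tau,d)$.

If $b\le a$, take $\tau=B^{-1/(n+b)}$ and $d=\eta\tau^n$. Then $X\asymp Z\asymp B^\alpha$ and $Y\gtrsim Z$.

If $b\ge a$, take $\tau=B^{-1/(2n+2a)}$ and $d=\eta B^{-1/2}\le\eta\tau^n$. Then $X\asymp Y\asymp Z\asymp B^\alpha$. □

*Proof of Theorem 3.* By Theorem 1, every exponent is rational and at most 1. A trivial game has exponent 0, and any other game has exponent at least $1/2$ by Lemma 4. The unit-cost examples after Theorem 2 attain $0$ and $1/2$.

As $b/a$ ranges over the rationals in $(0,1]$, Lemma 7 gives every rational in $[2/3,1)$. As it ranges over the rationals in $[1,\infty)$, the lemma gives every rational in $(1/2,2/3]$.

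For exponent 1, take three states $u,h_1,h_2$ and two arms. Arm 1 costs 1 in $h_1$ and $h_2$, is free in $u$, earns 1 only in $h_1$, and reveals only its cost. Arm 2 always costs 1, earns $1/2$ and reveals the state. Let $C$ contain the two instances with $(p(h_1),p(h_2))$ equal to $(2\varepsilon,\varepsilon)$ and $(\varepsilon,2\varepsilon)$. Then $G_1=G_2=1/6$, $D_1=0$ and $D_2=O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\Gamma_0(B)\ge B/6$.

This game and the games of Lemma 7 satisfy (5) at every instance. Theorem 2 therefore gives the stated bound at every positive floor. □

For example, four arms and seven states give exponent $5/8$ when $(a,b)=(1,2)$, and exponent $3/4$ when $(a,b)=(2,1)$.

### Discussions

The new exponents need costs that are sometimes zero. If all entries of the cost tables are positive, then $\mathcal P_0=\mathcal P_\lambda$ for small $\lambda>0$, and Theorem 2 applies. This covers fixed costs. With unit costs it recovers the four rates of stochastic partial monitoring, up to logarithmic factors.

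They also need a hidden reward. With the feedback assumed by Ding et al. (2013), IDS-BV has the familiar orders of regret without being told a floor.

**Corollary 1.** *Suppose that every $r_i$ is a function of $s_i$. Then IDS-BV with input $0$ has regret $O(\sqrt B\ln^2B)$ uniformly on $\mathcal P_0$. At each fixed instance with a unique optimal arm, its regret is $O(\ln B)$.*

*Proof.* Given $C$, let arm $i$ maximize $\sup_C\rho_i$. Lemma 2(c) gives $G_i(C)\le3m^2\sqrt{D_i(C)}$. So $\Gamma_0(B)\lesssim\sqrt B$, and Theorem 1 proves the first claim.

For the second, let $\Delta$ be the smallest positive gap at $p$, and put $\varepsilon=(\Delta/(6m^2))^2$. Suppose $p\in C$. If $D_k(C)\le\varepsilon$ for all $k$, then Lemma 2(c) shows that the optimal arm at $p$ is optimal throughout $C$, so $\mathrm{val}(C)=0$. Otherwise $\mathrm{val}(C)\le m/\varepsilon$. By (4), for large $B$ each suboptimal arm is bought $O(\beta)=O(\ln B)$ times. The event that some confidence set misses $p$ contributes $O(1)$, as before. □

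## Conclusions and Future Work

We have determined the minimax regret exponents of finite i.i.d. budgeted games with observed costs and no free rewards. A positive floor on the expected costs permits four exponents. Without it, the exponents are $0$ and all the rationals in $[1/2,1]$. An algorithm that is not told the floor matches the minimax regret for half that floor, up to logarithmic factors. The absence of a floor, by contrast, can raise the exponent from $1/2$ to any rational number up to $1$.

Several questions remain. First, our bounds leave a factor of $\ln^2B$. Second, IDS-BV optimizes over confidence sets, and we make no claim that it runs in polynomial time. Third, our proofs use observed costs and a single budget. We do not know the possible exponents with hidden costs or with several budgets.

## References

Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2018. Bandits with knapsacks. *Journal of the ACM* 65(3).

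Bartók, G.; Foster, D. P.; Pál, D.; Rakhlin, A.; and Szepesvári, C. 2014. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4):967–997.

Bartók, G.; Zolghadr, N.; and Szepesvári, C. 2012. An adaptive algorithm for finite stochastic partial monitoring. In *International Conference on Machine Learning*.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Cayci, S.; Eryilmaz, A.; and Srikant, R. 2020. Budget-constrained bandits over general cost and reward distributions. In *AISTATS*. arXiv:2003.00365.

Ding, W.; Qin, T.; Zhang, X.-D.; and Liu, T.-Y. 2013. Multi-armed bandit with budget constraint and variable costs. In *AAAI Conference on Artificial Intelligence*.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

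Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Kirschner, J., and Krause, A. 2018. Information directed sampling and bandits with heteroscedastic noise. In *Conference on Learning Theory*.

Kirschner, J.; Lattimore, T.; and Krause, A. 2023. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683.

Lattimore, T. 2022. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In *Conference on Learning Theory*. arXiv:2202.10997.

Lattimore, T., and Szepesvári, C. 2019. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *Algorithmic Learning Theory*. arXiv:1805.09247.

Russo, D., and Van Roy, B. 2018. Learning to optimize via information-directed sampling. *Operations Research* 66(1):230–252.

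Tran-Thanh, L.; Chapman, A.; Rogers, A.; and Jennings, N. R. 2012. Knapsack based optimal policies for budget-limited multi-armed bandits. In *AAAI Conference on Artificial Intelligence*, 1134–1140.

van den Dries, L., and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84(2):497–540.
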